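# Mean Response-Time Minimization of a Soft-Cascade Detector with Few Score Crossings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Soft-Cascade, Computational Complexity, Approximation Algorithms, Dynamic Programming, Chord Separation.

**Abstract:** This paper studies the choice of rejection thresholds that minimize the mean response time of a soft-cascade with $L$ levels and $N$ training samples, under a true-positive constraint. Each sample traces a score curve, and we ask how often two curves may cross before the problem becomes hard. If every pair crosses at most once, the problem is polynomial. If every pair crosses at most twice, it is NP-hard, but with unit costs it can be approximated within $L^{1/r}$ in time $(NL)^{2^{O(r)}}$ for every integer $r\ge1$. With $r$ part of the input, the double exponential is unavoidable under the Exponential Time Hypothesis. No constant ratio is achievable in polynomial time unless NP has quasi-polynomial algorithms. With three crossings, ratio $L^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. Minimizing the false-positive rate tolerates exactly one more crossing: it is polynomial with two and NP-hard with three.

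## 1 INTRODUCTION

A sliding-window detector examines many windows per image, and its speed depends on how soon it abandons those that contain no object (Viola and Jones, 2004). A soft-cascade compares the running score of a window with a threshold after every weak classifier (Bourdev and Brandt, 2005). The thresholds are commonly set by Direct Backward Pruning (Zhang and Viola, 2008), which looks only at positive samples.

Barbosa-Anda et al. (2016) cast threshold selection as an optimization problem, the MSCRMP, whose objective is the computation time. They gave a reduction from Subset-Sum, represented solutions as paths in a threshold tree, and solved medium-size instances by integer programming. A local search for long cascades followed (Barbosa-Anda et al., 2018).

Although a solution is a path, its cost cannot be read off arc by arc. A threshold saves time only on samples that are still present, and a sample lying above another now may have been below it, and rejected, earlier. This suggests measuring an instance by how often two score curves exchange their order. We ask *how many crossings per pair of curves the MSCRMP can tolerate*. To our knowledge this question has not been considered.

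Curves with few crossings are well studied in geometry. One and two crossings correspond to ABA-free and ABAB-free hypergraphs (Keszegh and Pálvölgyi, 2019; Ackerman et al., 2020). The closest algorithmic result we know is that of Chan and Grant (2014). Covering points by the regions below curves that meet pairwise at most twice is polynomial, whereas it is APX-hard for cubic curves. In their problem one selects curves, and it is irrelevant when a point gets covered. Here one selects thresholds, and each curve pays for the time of its first rejection. Two crossings then form a regime of their own.

This work makes three contributions.

1. With at most one crossing, the MSCRMP is polynomial for arbitrary nonnegative costs. This class contains all instances built in the reduction of Barbosa-Anda et al. (2016), once their samples are listed individually.
2. With at most two crossings, it is NP-hard, but admits ratio $L^{1/r}$ in time $(NL)^{2^{O(r)}}$ for unit costs. The double exponential in $r$ is necessary under the Exponential Time Hypothesis (ETH). The false-positive rate (FPR), in contrast, can be minimized exactly in polynomial time.
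3. With three crossings, a simple reduction shows that ratio $L^{1-\varepsilon}$ and FPR minimization are both NP-hard.

Section 2 recalls the necessary background. Section 3 states the problem and proves the lower bounds. Section 4 models two-crossing instances by superposed search trees, and section 5 derives the algorithms. Section 6 concludes.

## 2 SOFT-CASCADE AND CHORD SEPARATION

A soft-cascade has weak classifiers $1,\dots,L$ with weights $\alpha_l>0$ and responses $h_{n,l}\in\{0,1\}$. The score of sample $n$ at level $l$ is $S_{n,l}=\sum_{u\le l}\alpha_uh_{n,u}$. Given thresholds $\Theta=(\theta_1,\dots,\theta_L)$, the sample is rejected at the first level where $S_{n,l}<\theta_l$, if there is one.

Intervals denote sets of integers, and logarithms are binary. Two sets of integers $A,A'$ *alternate $t$ times* if there are points $x_0<\dots<x_t$ lying alternately in $A\setminus A'$ and $A'\setminus A$, starting with either. A family is *chord separated*, or ABAB-free, if no two members alternate three times. Let $\Phi_d(q)=\sum_{i=0}^d\binom qi$. We rely on the following result.

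**Theorem 2.1** (Galashin, 2018, Theorem 1.2). *Every inclusion-maximal chord separated family of subsets of $q$ ordered points has exactly $\Phi_3(q)$ members.*

A family *shatters* $X$ if every subset of $X$ is the intersection of $X$ with a member. By Sauer's lemma (Sauer, 1972), a family on $q$ points that shatters no $(d+1)$-set has at most $\Phi_d(q)$ members.

In a graph with ordered vertices, edges $\{a,b\}$ and $\{a',b'\}$ *interleave* if $a<a'<b<b'$. A graph with no interleaving edges is outerplanar. It has fewer than twice as many edges as vertices, and it has a tree decomposition with bags of size at most 3. One of these bags can be required to contain the first and last vertices. In any tree decomposition, every clique lies in some bag.

## 3 MEAN RESPONSE TIME WITH FEW CROSSINGS

### 3.1 Problem Statement

The input lists $N$ samples individually, of which $J$ are positive, together with costs $c_l\ge0$ and an integer $TP$ with $1\le TP\le J$. A threshold vector is *feasible* if it rejects at most $J-TP$ positives. Let $C_l=c_1+\dots+c_l$. A sample rejected at level $l$ costs $C_l$, and a sample never rejected costs $C_L$. If $R_l$ counts the samples rejected at levels up to $l$, the total time is

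$$T(\Theta)=NC_L-\sum_{l=1}^{L-1}c_{l+1}R_l. \tag{1}$$

The MSCRMP minimizes $T$ over feasible vectors, and approximation ratios refer to $T$. The *FPR problem* minimizes, over the same vectors, the number of negatives never rejected. An instance is a *unit* instance if all $\alpha_l$ and $c_l$ equal 1. Running times count arithmetic operations.

The number of *crossings* of samples $n,n'$ is the number of sign changes of $(S_{n,l}-S_{n',l})_{l=1}^L$ after zeros are deleted. An instance has *order $s$* if no two samples, whatever their labels, cross more than $s$ times. For example, the curves $(0,1,2,2,2)$ and $(1,1,1,2,3)$ have difference $(-1,0,1,0,-1)$, so they cross twice.

### 3.2 Problem Complexity

The reduction of Barbosa-Anda et al. (2016) turns a Subset-Sum item $\sigma_i$ into $\sigma_i$ identical samples. It is therefore polynomial only if repeated samples are encoded by multiplicities. Each of its curves dips below a common baseline at a single level, so its instances have order 1. With individually listed samples, they are solved in polynomial time by Theorem 5.2 below.

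We reuse their two-level dip, but let a sample dip several times. Given sets $A_n\subseteq[1,P]$ of *probes*, build a unit instance with $L=2P$ by setting $(h_{n,2i-1},h_{n,2i})=(0,1)$ if $i\in A_n$, and $(1,0)$ otherwise. All scores at level $2i$ equal $i$. At level $2i-1$ the score is $i-1$ if $i\in A_n$, and $i$ otherwise. Crossings of curves are thus exactly alternations of sets.

Since $TP\ge1$, a feasible vector has $\theta_{2i-1},\theta_{2i}\le i$. It amounts to choosing the probe set $H=\{i:\theta_{2i-1}>i-1\}$. Sample $n$ is rejected, at cost $2\min(A_n\cap H)-1$, if $A_n$ meets $H$; otherwise it costs $2P$. A probe contained in no positive sample is *free*, and adding it to $H$ never hurts.

**Theorem 3.1.** *The MSCRMP is NP-hard on unit instances of order 2.*

*Proof.* We reduce from Independent Set, for a graph with vertices $1,\dots,q$, edge set $E$, and a target $1\le k<q$. Let $P=2q$ and $TP=q-k$. Create:

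- a positive $\{2v-1\}$ for each vertex $v$;
- a negative $\{2a-1\}\cup[2b-1,P]$ for each edge $\{a,b\}$ with $a<b$;
- $\mu_v$ negatives $[2v-1,P]$ for each vertex $v$, with $\mu_v$ fixed below.

For any two of these sets, one of the two differences has at most one element. Three alternations need two elements in each, so the order is 2.

The even probes are free, and we include them in $H$. Let $x_v=1$ if $2v-1\in H$, and $x_v=0$ otherwise. Feasibility means $\sum_vx_v\le k$. The three kinds of sample cost, respectively,

$$4q-(4q-4v+3)x_v,\qquad 4b-1-(4b-4a+2)x_a-2x_b+2x_ax_b,\qquad 4v-1-2x_v.$$

Hence
$$T=T_0-\sum_v(\kappa_v+2\mu_v)x_v+2\sum_{\{a,b\}\in E}x_ax_b,$$
where $T_0$ does not depend on $x$, and each $\kappa_v$ is an odd positive integer of size $O(q^2)$ that does not depend on $\mu$. Put $\kappa=\max_v\kappa_v$ and $\mu_v=(\kappa-\kappa_v)/2$. Then $T\le T_0-\kappa k$ is attainable exactly when there is an independent set of size $k$. $\square$

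The next reduction spreads a graph over logarithmically many time scales. Laying out a subdivision by repeated sorting passes is an idea familiar from stack layouts (Dujmović and Wood, 2005).

**Theorem 3.2.** *The following hold on unit instances of order 2.*

*i) For fixed $0<\delta<1$, no polynomial algorithm has ratio $2^{(\log L)^{1-\delta}}$, unless every problem in NP is solvable in quasi-polynomial time.*

*ii) Under ETH, no algorithm that receives an instance and an integer $r\ge1$ has ratio $L^{1/r}$ and running time $(NL)^{O(2^{r/5})}$.*

*Proof.* Take a Vertex Cover instance: a graph $G$ with $e\ge2$ edges and $q$ vertices, none isolated, and a target $k<q$. Let $p=\lceil\log e\rceil$, and let $M>400e^4$ be an integer.

*Layout.* Order the vertices of $G$ and call them block $V_0$. Give the edges distinct $p$-bit labels. Each half-edge inherits its edge's label and has a *current vertex*, initially its endpoint. List the half-edges in the order of their current vertices, breaking ties arbitrarily.

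In round $j=1,\dots,p$, read the list twice from right to left. During the first reading, each half-edge whose $j$-th bit is 0 creates a vertex to the right of all existing ones. This vertex is joined to the half-edge's current vertex and becomes its new current vertex. The vertices so created form block $V_{2j-1}$. The second reading does the same for bit 1 and creates $V_{2j}$. The list is then reordered by current vertices.

By induction, after round $j$ the half-edges whose labels agree on the first $j$ bits are consecutive in the list. After round $p$, the two halves of each edge therefore have consecutive current vertices in the same block. Join these by a *final* edge.

The resulting graph $G'$ is $G$ with each edge subdivided $2p$ times. It has $q'=q+2pe$ vertices and $e'=(2p+1)e$ edges. Subdividing an edge twice raises the vertex cover number by exactly one (Poljak, 1974). So $G$ has a cover of size at most $k$ if and only if $G'$ has one of size at most $k'=k+pe$.

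The *rank* of an edge is the index of the block containing its right end. Edges of equal rank do not interleave: those created in one reading are nested, and final edges join consecutive vertices.

*Instance.* Let $P=M^{2p+1}$, and identify the vertices of $V_i$, in order, with the probes $M^i+1,M^i+2,\dots$. Since $|V_i|\le2e$, these probes are smaller than $M^{i+1}$. Create a positive $\{v\}$ for each vertex of $G'$, and set $TP=q'-k'\ge1$. For each edge $\{a,b\}$ of rank $i$, create $M^{2p+1-i}$ negatives with set

$$\{a,b\}\cup[M^{i+1},P].$$

This instance has order 2. Positives are singletons. Two negatives of equal rank can alternate three times only if their edges interleave. If their ranks are $i<i'$, the first set contains the terminal interval of the second and the right end of its edge. One difference then has at most one element.

*Gap.* If $G'$ has a cover of size at most $k'$, choose it as $H$. A negative of rank $i$ then costs at most $4M^i$, so

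$$T\le(4e'+2q')P\le(12p+8)eP\le20e^2P.$$

Otherwise every feasible $H$ misses both ends of some edge, say of rank $i$. Each negative for that edge costs at least $M^{i+1}$, so $T\ge MP$. Since $\sqrt M>20e^2$, an algorithm with ratio $\sqrt M$ decides the Vertex Cover instance. Moreover,

$$N\le L=2M^{2p+1}\le M^{2p+2}.$$

For i), fix an integer $d\ge2$ with $(d+1)\delta>1$ and take $M=2^{p^d}$, which exceeds $400e^4$ for large $e$. The instance has quasi-polynomial size, and $(\log L)^{1-\delta}=o(p^d)$. The assumed ratio is therefore below $\sqrt M$ for large $e$.

For ii), take $M=400e^4+1$ and $r=4p+4$, so that $L^{1/r}\le\sqrt M$. Here $2^{r/5}=O(e^{4/5})$ and $\log(NL)=O(\log^2e)$. The algorithm would solve Vertex Cover in time $2^{o(e)}$, which ETH excludes (Impagliazzo et al., 2001). $\square$

**Theorem 3.3.** *On unit instances of order 3, the FPR problem is NP-hard, and approximating the MSCRMP within $L^{1-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1$.*

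*Proof.* Take a Vertex Cover instance with vertices $1,\dots,q$, $e$ edges and target $k<q$. Let $P=(2q(e+1))^{\lceil1/\varepsilon\rceil+1}$. Create a positive $\{v\}$ for each vertex and $P$ negatives $\{a,b\}$ for each edge, and set $TP=q-k$. Sets with at most two elements alternate at most three times.

A cover of size at most $k$ rejects every negative and gives $T\le2Pq(e+1)$. If there is no such cover, at least $P$ negatives survive and $T\ge2P^2$. The ratio $P/(q(e+1))$ exceeds $(2P)^{1-\varepsilon}=L^{1-\varepsilon}$. $\square$

## 4 PROBLEM MODELING

### 4.1 Covering Model

A *point* is a pair $(l,\theta)$, where $\theta$ is a score attained at level $l$. Number the points $1,\dots,m$ by nondecreasing level, so that $m\le NL$. Associate with sample $n$ the set

$$A_n=\{(l,\theta):S_{n,l}<\theta\}.$$

A point set $H$ defines thresholds: $\theta_l$ is the largest $\theta$ with $(l,\theta)\in H$, or the smallest score at level $l$ if there is none.

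**Proposition 4.1.** *Under these thresholds, sample $n$ is rejected at a level at most $l$ exactly when $A_n\cap H$ contains a point of level at most $l$. Every feasible vector has the same rejections as some $H$. In an instance of order $s$, no two sets $A_n$ alternate more than $s$ times.*

*Proof.* The first claim follows from the definitions. For the second, raise each $\theta_l$ to the smallest score at level $l$ that is at least $\theta_l$. Such a score exists because $TP\ge1$, and no rejection changes. For the third, a point of level $l$ in $A_n\setminus A_{n'}$ forces $S_{n,l}<S_{n',l}$. Each alternation thus gives a sign change between two distinct levels. $\square$

All our algorithms reduce to the following problem.

**Prefix Cover.** The input consists of:

- a chord separated list $\mathcal A$ of subsets of $[1,m]$, a sublist $\mathcal A^+$, and a budget $k\le|\mathcal A^+|$;
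- cuts $m_1\le\dots\le m_r=m$;
- weights $\omega_i(A)\ge0$ for $1\le i\le r$ and $A\in\mathcal A$.

Write $H_i=H\cap[1,m_i]$. Among the sets $H\subseteq[1,m]$ meeting at most $k$ members of $\mathcal A^+$, maximize

$$\sum_{i=1}^r\ \sum_{A\in\mathcal A:\ A\cap H_i\ne\emptyset}\omega_i(A). \tag{2}$$

### 4.2 Threshold Space Analysis

Add two end points, $0$ and $m+1$, which belong to no member of $\mathcal A$. We first enlarge the family so that it contains, informally, a curve through every three points. This is a discrete counterpart of the extension theorem of Snoeyink and Hershberger (1989).

**Proposition 4.2.** *In polynomial time one can compute a chord separated family $\mathcal D\supseteq\mathcal A$ on $[0,m+1]$ and, for each triple $\tau$ of points, a set $B_\tau$ disjoint from $\tau$ such that*
$$\mathcal Q_\tau=\{B_\tau\cup Z:Z\subseteq\tau\}\subseteq\mathcal D.$$

*Proof.* We use standard arguments on maximum families (Gärtner and Welzl, 1994). Call a family on $q$ points *$d$-maximum* if it shatters no $(d+1)$-set and has $\Phi_d(q)$ members. A chord separated family shatters no 4-set. By Theorem 2.1, every maximal one is 3-maximum.

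For a family $\mathcal F$ and a point $x$, let
$$\mathcal F-x=\{D\setminus\{x\}:D\in\mathcal F\},\qquad \mathcal F^x=\{D\in\mathcal F:x\notin D,\ D\cup\{x\}\in\mathcal F\}.$$
Their sizes add up to $|\mathcal F|$. If $\mathcal F$ is $d$-maximum with $d\ge1$, then $\mathcal F-x$ shatters no $(d+1)$-set and $\mathcal F^x$ shatters no $d$-set. Sauer's lemma and the identity $\Phi_d(q)=\Phi_d(q-1)+\Phi_{d-1}(q-1)$ show that they are $d$-maximum and $(d-1)$-maximum, respectively. Applying the second operation to the three points of $\tau$ in a 3-maximum family leaves one set, which is the required $B_\tau$.

Call two sets adjacent if they differ in one point. We show by induction on $q$ that a 3-maximum family $\mathcal F$ is connected. The case $q=0$ is trivial. Otherwise fix $x$; the family $\mathcal F-x$ is connected by induction. For $y\ne x$ we have $\mathcal F^y-x\subseteq(\mathcal F-x)^y$. Both sides are 2-maximum on the same points, so they are equal. Every adjacent pair of $\mathcal F-x$ thus comes from an adjacent pair of $\mathcal F$. Members of $\mathcal F$ with the same image are equal or adjacent, so $\mathcal F$ is connected.

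Now start from $\mathcal A\cup\{\emptyset\}$. Repeatedly add a set adjacent to a current member, provided the family stays chord separated. A non-maximal family lies strictly inside a connected maximal one, so it always admits such a step. After at most $\Phi_3(m+2)$ steps we obtain a maximal family $\mathcal D$, in which the sets $B_\tau$ can be found by inspection. $\square$

We call $B_\tau$ the *base* of $\tau$.

**Proposition 4.3.** *Let triples $\tau,\tau'$ share two points $a<b$, and let $D\in\mathcal Q_\tau$ and $D'\in\mathcal Q_{\tau'}$. If $D'\setminus D$ contains a point $x\in(a,b)$, then*
$$D\cap(a,b)\subseteq D'\qquad\text{and}\qquad D'\setminus[a,b]\subseteq D.$$

*Proof.* Inserting or deleting $a$ or $b$ keeps both sets in $\mathcal D$. We may therefore place each of $a,b$ in either difference. If some $y\in(a,b)$ lies in $D\setminus D'$, place $a$ and $b$ so that $a,b,x,y$ alternate three times. If some $y\notin[a,b]$ lies in $D'\setminus D$, put both $a$ and $b$ in $D\setminus D'$, which again gives three alternations. Both cases contradict chord separation. $\square$

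Consider a binary search tree with node set $H$. Its root has *bounds* $(0,m+1)$. If node $w$ has bounds $(u,v)$, its left and right children have bounds $(u,w)$ and $(w,v)$. The subtree of $w$ is then $H\cap(u,v)$, and $u,v$ are ancestors of $w$ or end points. Put $\tau(w)=\{u,w,v\}$.

The tree is *admissible* if no child of any node $w$ belongs to $B_{\tau(w)}$. Its triples play the role of Delaunay triangles. Part iii) below is a form of inclusion-exclusion over such a triangulation (Naiman and Wynn, 1992).

**Proposition 4.4.** *Let $H\subseteq[1,m]$.*

*i) $H$ has an admissible tree.*

*ii) In any admissible tree, each $B_{\tau(w)}$ is disjoint from $H\cup\{0,m+1\}$.*

*iii) In any admissible tree, each $A\in\mathcal A$ that meets $H$ has exactly one node $w$ with $A\cap\tau(w)=\{w\}$.*

*Proof.* i) Given bounds $(u,v)$ enclosing a point of $H$, choose $w\in H\cap(u,v)$ minimizing $|B_{\{u,w,v\}}\cap(u,v)|$. Suppose this base contains some $x\in H\cap(u,v)$. Proposition 4.3, with $D=B_{\{u,x,v\}}$ and $D'=B_{\{u,w,v\}}$, gives $D\cap(u,v)\subsetneq D'\cap(u,v)$. This contradicts the choice of $w$. Recursing on both sides of $w$ therefore yields an admissible tree.

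ii) Let $w'$ be a child of $w$, with bounds $(a,b)$. Apply Proposition 4.3 to $D=B_{\tau(w)}$, $D'=B_{\tau(w')}\cup\{w'\}$ and $x=w'$. As $w'\notin D$, we obtain

$$B_{\tau(w)}\cap(a,b)\subseteq B_{\tau(w')},\qquad B_{\tau(w')}\setminus[a,b]\subseteq B_{\tau(w)}.$$

By the first inclusion and induction from the leaves, the base of a node contains no point of its subtree. Since a base avoids its own triple, this proves ii) for the root. The second inclusion then proves it for every node, by induction from the root.

iii) A node of $A\cap H$ of minimum depth has the property. Suppose distinct nodes $w,w'$ both have it, where $w$ is not a descendant of $w'$. Let $(u,v)$ be the bounds of $w'$. Then $w\notin(u,v)$, and $w\ne u,v$ because $u,v\notin A$. By ii), the set $B_{\tau(w')}\cup\{u,v\}\in\mathcal D$ contains $u,v$ but neither $w$ nor $w'$. The set $A$ contains $w,w'$ but neither $u$ nor $v$. These two sets alternate three times, a contradiction. $\square$

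### 4.3 Superposition of the Trees

Objective (2) requires one tree for each of $H_1,\dots,H_r$. The following bound controls their interaction and is the source of the double exponential.

**Proposition 4.5.** *Let the ordered vertices of a graph be split into $r$ consecutive groups. Suppose that no two edges with right ends in the same group interleave. Then the graph has a tree decomposition with bags of size at most $3\cdot2^{r-1}$.*

*Proof.* Discard empty groups and add all edges between consecutive vertices, which preserves the hypothesis. The case $r=1$ is outerplanar. For $r>1$, let $Y$ be the last group and let $a_1<\dots<a_t$ be the other vertices. By induction, the graph on the latter has a decomposition with bags of size at most $3\cdot2^{r-2}$.

For $1\le j\le t$, let $y_j$ be the rightmost vertex of $Y$ adjacent to one of $a_j,\dots,a_t$. It exists because $a_t$ is adjacent to $\min Y$, and $y_1\ge\dots\ge y_t$. Add $y_j$ to every bag containing $a_j$, which at most doubles the bags. The indices $j$ with a given value of $y_j$ are consecutive, and the corresponding vertices $a_j$ form a path. The bags containing this value therefore form a subtree.

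Put $y_0=\max Y$, $y_{t+1}=\min Y$, and $Y_j=Y\cap[y_{j+1},y_j]$ for $0\le j\le t$. Every neighbor of $a_j$ in $Y$ belongs to $Y_j$. Indeed, it is at most $y_j$ by definition, and a neighbor smaller than $y_{j+1}$ would create interleaving edges. For the same reason, no edge inside $Y$ has any of $y_1,\dots,y_t$ strictly between its ends. Each such edge thus lies within one $Y_j$.

For each $j$, decompose the outerplanar graph on $Y_j$ with bags of size at most 3, one of which contains $y_j$ and $y_{j+1}$. If $j\ge1$, add $a_j$ to all these bags. Attach the distinguished bag to an enlarged bag containing $a_j$ and $a_{j+1}$, using only $a_1$ when $j=0$ and only $a_t$ when $j=t$.

All edges are now covered. Any vertex that the new bags for $Y_j$ share with other bags occurs at both ends of the attachment, so this is a tree decomposition. The new bags have size at most $4\le3\cdot2^{r-1}$. $\square$

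**Proposition 4.6.** *Take an admissible tree for each of $H_1,\dots,H_r$. There is a tree decomposition on $H\cup\{0,m+1\}$, with bags of size at most $2^{r+1}$, such that $m+1$ lies in every bag and each triple of each tree lies in some bag.*

*Proof.* Join two points of $H\cup\{0\}$ whenever they belong to a common triple of one of the trees. Use the groups $H_1\cup\{0\},H_2\setminus H_1,\dots,H_r\setminus H_{r-1}$.

Consider an edge $\{a,b\}$ whose right end is in group $i$. It comes from a triple $\tau$ of the tree of some $H_{i'}$ with $i'\ge i$. By Proposition 4.4 ii), the set $B_\tau\cup\{a,b\}\in\mathcal D$ meets $H_i\cup\{0\}$ exactly in $\{a,b\}$. Two interleaving edges with right ends in group $i$ would thus give two members of $\mathcal D$ that alternate three times.

Apply Proposition 4.5 and add $m+1$ to every bag. Each triple, with $m+1$ removed, is a clique, so it lies in a bag. $\square$

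### 4.4 Flow Formulation

We now assemble the $r$ trees from local pieces. A *slot* $(i,u,v,z)$, with $u<v$ and $z\notin\{u,v\}$, represents a position in tree $i$ with bounds $(u,v)$ and parent triple $\{u,v,z\}$. Each tree also has a *root slot* $(i,0,m+1,*)$. A *mark* is a pair $(i,w)$ with $i<r$ and $1\le w\le m_i$.

Vectors are indexed by slots and marks, and $\mathbf 1_s$ denotes a unit vector. Each *piece* $\pi$ has a vector $\mathbf a_\pi$, a gain $g_\pi$ and a loss $f_\pi$. For each slot $s=(i,u,v,z)$ there are two kinds of piece.

- The *empty piece* has vector $\mathbf 1_s$, and zero gain and loss.
- A *node piece* exists for each $w\in(u,v)$ with $w\le m_i$ and, unless $z=*$, with $w\notin B_{\{u,v,z\}}$. Its vector is

$$\mathbf 1_s-\mathbf 1_{(i,u,w,v)}-\mathbf 1_{(i,w,v,u)}+\begin{cases}-\mathbf 1_{(i,w)}&\text{if }i<r,\\ \sum_{j<r:\,w\le m_j}\mathbf 1_{(j,w)}&\text{if }i=r.\end{cases}$$

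The gain of a node piece is the sum of $\omega_i(A)$ over the $A\in\mathcal A$ with $A\cap\{u,w,v\}=\{w\}$. Its loss is the number of such members of $\mathcal A^+$ if $i=r$, and zero otherwise. We say that a piece *fills* the slot with coefficient $+1$ and *requests* the slots with coefficient $-1$.

Let $\mathbf b$ be the sum of the unit vectors of the root slots. The formulation is

$$\text{Maximize }\sum_\pi g_\pi x_\pi\quad\text{subject to}\quad\sum_\pi x_\pi\mathbf a_\pi=\mathbf b,\quad\sum_\pi f_\pi x_\pi\le k,\quad x_\pi\in\mathbb Z_{\ge0}. \tag{3}$$

**Proposition 4.7.** *The feasible solutions of (3) are exactly the systems of admissible trees on $H_1,\dots,H_r$, for sets $H$ feasible in Prefix Cover. The gain of such a solution equals (2).*

*Proof.* Suppose the vector equation holds. Each root slot is filled once, and every other slot is filled as often as it is requested. Starting at each root slot, select a piece filling it, then pieces filling its requests, and so on. The intervals shrink strictly, so we obtain $r$ admissible trees, with no slot repeated.

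The remaining pieces sum to zero on the slot coordinates. If any remained, one with a longest interval would fill a slot that no remaining piece requests. Hence none remain.

The mark coordinates now say that $w$ is a node of tree $i$ exactly when it is a node of tree $r$ and $w\le m_i$. So the node sets are $H_1,\dots,H_r$ for a single set $H$. Conversely, any such system of trees satisfies the vector equation. By Proposition 4.4 iii), its gain is (2) and its loss is the number of members of $\mathcal A^+$ that meet $H$. $\square$

## 5 ALGORITHMS

### 5.1 Dynamic Programming

The graph of Proposition 4.6 depends on the unknown solution. We therefore enumerate its possible separators, in the spirit of Marx and Pilipczuk (2015).

**Theorem 5.1.** *Prefix Cover can be solved in time $(m+2)^{2^{O(r)}}|\mathcal A|^{O(1)}$.*

*Proof.* Put $W=r2^{r+3}$. A state is a triple $(t,\mathbf v,f)$, where $1\le t\le r(2m+1)$, $0\le f\le k$, and $\mathbf v$ is an integer vector with $\|\mathbf v\|_1\le W$. Let $F(1,\mathbf v,f)$ be the best gain of one piece with vector $\mathbf v$ and loss $f$, or $-\infty$ if there is none. For $t>1$, set

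$$F(t,\mathbf v,f)=\max\{F(t',\mathbf v',f')+F(t'',\mathbf v'',f'')\}, \tag{4}$$

where the maximum is over pairs of states summing to $(t,\mathbf v,f)$. Every finite value $F(t,\mathbf b,f)$ is the gain of a feasible solution of (3). We return the best one, recovered by backtracking.

It remains to show that an optimal solution can be assembled through such states. By Propositions 4.4 i) and 4.7, it is given by $r$ admissible trees, which have at most $r(2m+1)$ pieces in total. Root the decomposition of Proposition 4.6. Assign each piece to a bag containing the bounds of its slot and its node, if it has one. Process the bags from the leaves up. At a bag $X$, merge one at a time the pieces assigned to $X$ and the collections already assembled for the children of $X$.

Consider an intermediate collection. Apart from the root slots, each coordinate used by the solution occurs in exactly two pieces, with coefficients $+1$ and $-1$. It is nonzero in the collection only if exactly one of these pieces is included. The path between their bags then passes through $X$, so all points common to the two pieces lie in $X$. These include both bounds in the case of a slot, and the point $w$ in the case of a mark $(i,w)$.

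Within one tree, the slots have distinct, non-interleaving pairs of bounds. Fewer than $2|X|$ of them therefore have both bounds in $X$. Each tree also contributes at most $|X|$ marks and one root slot. The vector of the collection thus has norm at most $r(3|X|+1)\le W$. Single pieces have norm at most $r+3\le W$, and no partial loss exceeds $k$. Hence (4) finds the optimum.

There are $O(r(m+2)^3)$ coordinates, and so $(m+2)^{2^{O(r)}}$ vectors of norm at most $W$. This gives the running time. $\square$

For $r=1$ there are no marks, and the two slots requested by a piece can be optimized separately. Once the pieces are computed, a recursion over slots and losses then takes $O(m^4(k+1)^2)$ operations.

### 5.2 Threshold Selection

Throughout this subsection the budget is $k=J-TP$. For one crossing, the point is that recording the time of rejection adds only one alternation.

**Theorem 5.2.** *On instances of order 1, the MSCRMP is solvable in polynomial time for arbitrary nonnegative costs.*

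*Proof.* Let $A_{n,l}$ consist of the points of $A_n$ of level at most $l$. Consider a sequence of points alternating between $A_{n,l}$ and $A_{n',l'}$, where $l\le l'$. By Proposition 4.1, at most two of its points have level at most $l$. At most one has a larger level, because $A_{n,l}$ contains no such point. The sets $A_{n,l}$ are therefore chord separated.

Apply Theorem 5.1 with $r=1$. Give $A_{n,l}$ weight $c_{l+1}$ for $l<L$ and weight zero for $l=L$. Let $\mathcal A^+$ list the sets $A_{n,L}$ of the positives. Objective (2) is then the sum subtracted in (1). $\square$

**Theorem 5.3.** *On instances of order 2, the following hold for every integer $r\ge1$.*

*i) The FPR problem is solvable in polynomial time.*

*ii) If at most $r-1$ of the costs $c_2,\dots,c_L$ are nonzero, the MSCRMP is solvable in time $(NL)^{2^{O(r)}}$.*

*iii) If $c_1>0$, a feasible vector within ratio $(C_L/c_1)^{1/r}$ of the optimum can be found in time $(NL)^{2^{O(r)}}$. For unit costs this ratio is $L^{1/r}$.*

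*Proof.* By Proposition 4.1, the sets $A_n$ are chord separated. Let $\mathcal A^+$ list those of the positives.

i) Apply Theorem 5.1 with one cut, weight 1 on negatives and weight 0 on positives.

ii) For each $l<L$ with $c_{l+1}>0$, place a cut after the points of level $l$, and give every sample weight $c_{l+1}$ for that cut. Add a last cut at $m$ with zero weights. Objective (2) is again the sum subtracted in (1).

iii) Put $\rho=C_L/c_1$ and $b_0=0$. For $1\le i\le r$, let $b_i$ be the largest level with $C_{b_i}\le c_1\rho^{i/r}$, so that $b_r=L$. Define new costs by charging the whole cost of each nonempty interval $(b_{i-1},b_i]$ to its first level. At most $r-1$ new costs after level 1 are nonzero, so ii) solves the new instance exactly.

For $l\in(b_{i-1},b_i]$, the new cumulative cost is $C_{b_i}$, and $C_l\ge c_1\rho^{(i-1)/r}$. Consequently $C_l\le C_{b_i}\le\rho^{1/r}C_l$. The new total time of any vector thus lies between $T$ and $\rho^{1/r}T$. Feasibility is unchanged, and the ratio follows. $\square$

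## 6 CONCLUSION

We classified the MSCRMP by the maximum number of crossings between two score curves. One crossing permits exact optimization in polynomial time. With two crossings and unit costs the problem is NP-hard, but admits ratio $L^\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. When $\varepsilon$ is part of the input, the running time must be doubly exponential in $1/\varepsilon$ under ETH. With three crossings, even ratio $L^{1-\varepsilon}$ is NP-hard. At order 2, minimizing the FPR is polynomial while minimizing the response time is NP-hard, although both objectives reward the rejection of negatives.

These results are structural. Long trained cascades need not have small order, and we have not evaluated the algorithms experimentally. It remains open whether ratio $L^{1/r}$ at order 2 can be reached in time $2^{2^{O(r)}}(NL)^{O(1)}$, which Theorem 3.2 does not exclude.

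## REFERENCES

Ackerman, E., Keszegh, B., and Pálvölgyi, D. (2020). Coloring hypergraphs defined by stabbed pseudo-disks and ABAB-free hypergraphs. *SIAM Journal on Discrete Mathematics*, 34(4):2250–2269.

Barbosa-Anda, F. R., Briand, C., Lerasle, F., and Mekonnen, A. A. (2016). Mean response-time minimization of a soft-cascade detector. In *Proc. ICORES*, pages 252–260.

Barbosa-Anda, F. R. et al. (2018). Soft-cascade learning with explicit computation time considerations. In *Proc. WACV*.

Bourdev, L. and Brandt, J. (2005). Robust object detection via soft cascade. In *Proc. CVPR*, volume 2, pages 236–243.

Chan, T. M. and Grant, E. (2014). Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47(2):112–124.

Dujmović, V. and Wood, D. R. (2005). Stacks, queues and tracks: Layouts of graph subdivisions. *Discrete Mathematics and Theoretical Computer Science*, 7:155–202.

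Galashin, P. (2018). Plabic graphs and zonotopal tilings. *Proceedings of the London Mathematical Society*, 117(4):661–681. arXiv:1611.00492.

Gärtner, B. and Welzl, E. (1994). Vapnik-Chervonenkis dimension and (pseudo-)hyperplane arrangements. *Discrete & Computational Geometry*, 12:399–432.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530.

Keszegh, B. and Pálvölgyi, D. (2019). An abstract approach to polychromatic coloring: Shallow hitting sets in ABA-free hypergraphs and pseudohalfplanes. *Journal of Computational Geometry*, 10(1):1–26.

Marx, D. and Pilipczuk, M. (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *Proc. ESA*.

Naiman, D. Q. and Wynn, H. P. (1992). Inclusion-exclusion-Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Annals of Statistics*, 20(1):43–76.

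Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15(2):307–309.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147.

Snoeyink, J. and Hershberger, J. (1989). Sweeping arrangements of curves. In *Proc. Symposium on Computational Geometry*.

Viola, P. A. and Jones, M. J. (2004). Robust real-time face detection. *International Journal of Computer Vision*, 57(2):137–154.

Zhang, C. and Viola, P. A. (2008). Multiple-instance pruning for learning efficient cascade detectors. In *Advances in Neural Information Processing Systems*, pages 1681–1688.
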